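\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Approximation Schemes for General Min-Sum Criteria on a Single Machine with Release Times under One Non-Availability Interval or a Common Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive single-machine scheduling with release times and one hard constraint: a machine non-availability interval, a common deadline, or an operator non-availability interval. Kacem and Kellerer gave polynomial time approximation schemes (PTAS) for the maximum lateness in these settings and left min-sum criteria open. In each setting we give a PTAS for the total weighted completion time, and for every sum or maximum of nonnegative, nondecreasing, efficiently computable job costs with $f_j(\lambda t)\le\lambda^{\kappa}f_j(t)$ for all $\lambda\ge1$ and a constant $\kappa$. On a machine that is always available, we approximate the Pareto frontier of the makespan and any fixed number of such criteria with no loss in the makespan.

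These results follow from a theorem that needs no growth condition. If a fixed number of budgets on sums of job costs can be met, then for fixed $\varepsilon>0$ we find in polynomial time an exactly feasible schedule whose costs, evaluated at the times $C_j/(1+\varepsilon)$, are at most $1+\varepsilon$ times the budgets. For machine non-availability, neither occurrence of $\varepsilon$ can be dropped and no second interval can be allowed, unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A set $J=\{1,\ldots,n\}$ of jobs has to be processed without preemption on one machine, which handles one job at a time. Job $j$ has an integer processing time $p_j\ge1$ and an integer release time $r_j\ge0$. Its starting and completion times are $S_j\ge r_j$ and $C_j=S_j+p_j$. We write $p(A)=\sum_{j\in A}p_j$ and $P=p(J)$. A schedule is judged by $m$ sums $\sum_j f_j^{\ell}(C_j)$, $\ell=1,\ldots,m$. All cost functions are nonnegative and nondecreasing. At a rational argument their value is rational or $\infty$ and can be computed in polynomial time. We treat the four scenarios of Kacem and Kellerer~\cite{KK}, in a different order. The numbers $d\ge1$ and $0\le T_1<T_2$ below are integers.

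\begin{itemize}
\item Scenario 1 (problem $\Pi_1$, or $1,h_1|r_j|\sum f_j$): the machine cannot work during $]T_1,T_2[$. Thus each job satisfies $C_j\le T_1$ or $S_j\ge T_2$.
\item Scenario 2 (problem $\Pi_2$, or $1|r_j,C_{\max}\le d|\sum f_j$): the makespan $C_{\max}=\max_jC_j$ may not exceed $d$.
\item Scenario 3 (problem $\Pi_3$, or $1|r_j|\sum f_j,C_{\max}$): the makespan is a further criterion, and the Pareto frontier is sought.
\item Scenario 4 (problem $\Pi_4$, or $1,ONA|r_j|\sum f_j$): the operator is absent during $]T_1,T_2[$. A job may run across this interval, but no $S_j$ or $C_j$ may lie in it.
\end{itemize}

A \emph{PTAS} finds, for each fixed $\varepsilon\in{]0,1]}$ and in polynomial time, a feasible schedule of value at most $1+\varepsilon$ times the optimum. An \emph{FPTAS} is also polynomial in $1/\varepsilon$. We call a criterion \emph{moderate} if it has the form $\sum_jf_j(C_j)$ or $\max_jf_j(C_j)$, where the $f_j$ are finite and, for some constant $\kappa$,
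\[
f_j(\lambda t)\le\lambda^{\kappa}f_j(t)\qquad\text{for all }\lambda\ge1,\ t\ge0.
\]
Examples, with weights $w_j\ge0$ and tails $q_j\ge0$, are $\sum w_jC_j$, $\sum w_j(C_j+q_j)^2$, $\max w_jC_j$, the maximum lateness $\max(C_j+q_j)$, and all sums of job-dependent concave costs.

Arbitrary costs admit no constant approximation ratio unless $\mathrm P=\mathrm{NP}$, so for them we use the following notion. Given rational budgets $B_1,\ldots,B_m>0$, a schedule \emph{meets} them if $\sum_jf_j^\ell(C_j)\le B_\ell$ for all $\ell$. It \emph{$\varepsilon$-meets} them if
\begin{equation}\label{meet}
\sum_{j\in J}f_j^{\ell}\Bigl(\frac{C_j}{1+\varepsilon}\Bigr)\le(1+\varepsilon)B_\ell,\qquad \ell=1,\ldots,m.
\end{equation}
A \emph{budget scheme} either returns a feasible schedule that $\varepsilon$-meets the budgets or fails. It may fail only if no feasible schedule meets them. Its running time is $|I|^{\mathrm{poly}(m,1/\varepsilon)}$, where $|I|$ is the input length. Only the evaluation of costs is relaxed in (\ref{meet}): the machine runs at unit speed, and the release times and the constraint of the scenario hold exactly.

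Min-sum problems with one non-availability interval have been studied mostly without release times. For $\sum w_jC_j$, an FPTAS is due to Kellerer and Strusevich~\cite{KS} and to Kacem and Mahjoub~\cite{KM} in the machine case. Wan and Yuan~\cite{WY} gave one in the operator case, a model studied by Brauner et al.~\cite{Brauner}.

On a machine without such constraints, release times can be handled. Hall and Shmoys~\cite{HS} gave a PTAS for the maximum lateness, and Afrati et al.~\cite{Afrati} gave one for $\sum w_jC_j$. For arbitrary costs, the closest result is that of H\"ohn, Mestre and Wiese~\cite{HMW}. For one criterion and equal release times they attain the optimal cost on a machine of speed $1+\varepsilon$, which is (\ref{meet}) without the factor on the right. These schemes round release times or stretch the time axis. A hard constraint need not tolerate this: if $d=P$, no idle time at all may be inserted.

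Less is known when release times and a hard constraint occur together. Kacem and Kellerer~\cite{KK11} gave an FPTAS for Scenario~1 with the special weights $w_j=p_j$. In~\cite{KK} they gave a PTAS for the maximum lateness in all four scenarios, and named min-sum criteria as the next challenge. We know of no earlier approximation scheme in any of these scenarios even for $\sum C_j$.

We prove that $\Pi_1$, $\Pi_2$ and $\Pi_4$ have budget schemes, and hence a PTAS for every moderate criterion. For $\Pi_3$ we approximate any fixed number of moderate criteria with no loss in the makespan. This settles the question of~\cite{KK} for all moderate criteria and contains the four existence results of that paper, though with larger running times.

We use several known ideas. Geometric rounding and artificial release times proportional to $p_j$ come from~\cite{Afrati}, and were applied to arbitrary costs in~\cite{HMW}. From~\cite{KK} we take the idea of modifying heads and leaving feasibility to Schrage's algorithm. Sitters~\cite{Sitters} cuts the time axis, at a random offset, into long geometric phases, each of which may repeat the work of the earlier ones. Two further steps are needed here. First, for arbitrary costs no single offset need be good, so we average the solutions of all offsets and round the average. Second, choosing the jobs before $T_1$ is an exact knapsack decision which affects all time scales. We confine its essential effect to boundedly many scales.

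Section~2 collects the standard tools. Section~3 treats $\Pi_1$, and Sections~4, 5 and~6 derive the results for $\Pi_2$, $\Pi_3$ and $\Pi_4$. Section~7 shows the limits of the guarantee, and Section~8 concludes.

\section{Schrage's Algorithm and Other Tools}

Suppose that the jobs have heads $h_j\ge0$ and due dates $d_j$. Whenever the machine is free and some job is available, Schrage's algorithm starts an available job of smallest due date. As it never waits unnecessarily, it minimizes the makespan for the given heads. We need its classical analysis in the following form.

\begin{lemma}\label{schrage}
For every job $c$ of Schrage's schedule there are a time $y\in[0,h_c]$ and a set $\Lambda\subseteq\{j: h_j\ge y,\ d_j\le d_c\}$ such that either $C_c=y+p(\Lambda)$, or $C_c=y+p_i+p(\Lambda)$ for an \emph{interference job} $i$ with $h_i<h_c$ and $d_i>d_c$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the longest run of consecutive jobs that ends with $c$, contains no idle time, and has all due dates at most $d_c$. If $\Lambda$ begins the schedule or follows idle time, let $y$ be its starting time. Otherwise it directly follows a job $i$ with $d_i>d_c$, and no job of $\Lambda$ was available at $y=S_i$.
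\end{proof}

The next lemma is a version of the theorem of Beck and Fiala~\cite{BF}.

\begin{lemma}\label{round}
For each job $j$ and $s=1,\ldots,M$, let $z_{j,s}$ be a nonnegative rational vector whose entries sum to at most $\gamma>0$. In polynomial time one can choose indices $s(j)$ such that, in every coordinate,
\[
\sum_jz_{j,s(j)}\le\frac1M\sum_{j,s}z_{j,s}+2\gamma.
\]
\end{lemma}

\begin{proof}
See Appendix~1.
\end{proof}

Put $T=T_2+\max_jr_j+P$, with $T_2=0$ in Scenarios~2 and~3. Rounding all starting times down and removing all idle time after $T_2+\max_jr_j$ preserves feasibility and delays no job. We may therefore assume that any schedule $\sigma^*$ with which we compare has integer completion times in $[1,T]$. The passage from budgets to optimization is then standard~\cite{PY}.

\begin{proposition}\label{opt}
Suppose that $\Pi_1$, $\Pi_2$ or $\Pi_4$ has a budget scheme, and let $\Gamma_1,\ldots,\Gamma_m$ be moderate. For fixed $m$ and $\varepsilon$, one can compute in polynomial time a set of feasible schedules for that problem which contains, for every feasible $\sigma^*$, a schedule $\sigma$ with $\Gamma_\ell(\sigma)\le(1+\varepsilon)\Gamma_\ell(\sigma^*)$ for all $\ell$. In particular, every moderate criterion has a PTAS.
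\end{proposition}

\begin{proof}
Take $\kappa$ to be an integer and let $\eta=\varepsilon/(2\kappa+4)$. A bound $\Gamma\le B$ is already a budget if $\Gamma$ is a sum and $B>0$. Otherwise we express it by the budget $1$ and costs equal to $0$ where $f_j(t)\le B$ and to $\infty$ elsewhere. In both cases a schedule that $\eta$-meets the budget has $\Gamma\le(1+\eta)^{\kappa+1}B$.

The values $\Gamma_\ell(\sigma^*)$ have polynomial encoding length. Hence there is a set $\mathcal B$, consisting of $0$ and polynomially many powers of $1+\eta$, which always contains some $B_\ell$ with $\Gamma_\ell(\sigma^*)\le B_\ell\le(1+\eta)\Gamma_\ell(\sigma^*)$. We run the scheme with accuracy $\eta$ for all vectors in $\mathcal B^m$ and use $(1+\eta)^{\kappa+2}\le1+\varepsilon$.
\end{proof}

\section{Scheme for the first scenario: $1,h_1|r_j|\sum f_j$}

We look for a set $X$ of jobs to be processed before $T_1$, and for heads and due dates on which Schrage's algorithm performs well. The set and the heads decide feasibility and are treated exactly. The due dates affect only the costs. A dynamic program cannot remember them across all time scales, so we let every window of consecutive scales propose its own due dates. The proposals may contradict each other, and we reconcile them afterwards.

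After scaling the costs, all budgets equal $1$. Set
\[
\delta=\frac1{\lceil20/\varepsilon\rceil},\qquad M=\frac6{\delta^2},\qquad\theta=\frac{\delta^4}8,\qquad t_k=(1+\delta)^k\quad(k\in\mathbb Z),
\]
and let $N$ be the least integer with $t_N\ge2T$. We will repeatedly use
\begin{equation}\label{geo}
t_{k-M}\le\frac{\delta}{6}\,t_k,\qquad\sum_{i\ge0}(1+\delta)^{-i}=\frac{1+\delta}{\delta}.
\end{equation}

\subsection{Defining a structure}

In this subsection $\sigma^*$ is a feasible schedule that meets the budgets. We first create some spare room $v$ before $T_1$. Unless $v$ is comparable to $T_2$, the jobs before $T_1$ can then be guessed up to a set whose length is comparable to $v$.

\begin{proposition}\label{structure}
There are a feasible schedule $\sigma'$ with completion times $C'_j\le2T$, a number $v\ge0$, and a set $H$ containing $X'=\{j:C'_j\le T_1\}$, such that
\begin{gather}
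\sum_jf_j^\ell\bigl(C'_j/(1+2\delta)\bigr)\le1+2\delta\qquad(\ell=1,\ldots,m),\label{sa}\\
v+p(X')\le T_1,\label{sb}\\
\min\{p(H\setminus X'),\,T_2\}\le2mv/\delta.\label{sc}
\end{gather}
The pair $(H,v)$ belongs to a family that can be listed in time $|I|^{O(m/\delta)}$ without knowing $\sigma^*$, and all members of this family have $v\le T_1$.
\end{proposition}

\begin{proof}
Let $X^*$ be the set of jobs before $T_1$ in $\sigma^*$. Put $e_j=\sum_\ell f_j^\ell(T_2)$ and $e(A)=\sum_{j\in A}e_j$. Then $e(J\setminus X^*)\le m$. Define
\[
U=\{j:p_j\le\delta T_2,\ e_j\le\delta\},\qquad G=X^*\setminus U.
\]
The set $G$ contains at most $1/\delta$ jobs with $p_j>\delta T_2$, and it misses at most $m/\delta$ of the other jobs outside $U$. So there are $(n+1)^{O(m/\delta)}$ candidates for $G$.

Sort $U$ by nondecreasing $e_j/p_j$. Let $Q$ be the shortest prefix for which $D=Q\cap X^*$ satisfies $e(D)\ge\delta$ or $p(D)\ge\delta T_2$. If there is none, let $Q=U$ and $D=U\cap X^*$. In all cases $e(D)\le2\delta$ and $p(D)\le2\delta T_2$. Let $H=G\cup(U\setminus Q)$. Let $v$ be the largest power of two not exceeding $p(D)$, or $0$ if $D$ is empty. There are at most $n+1$ choices for $Q$ and $O(|I|)$ choices for $v$.

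To obtain $\sigma'$, move $D$ to $[T_2,T_2+p(D)]$ and delay the jobs of $J\setminus X^*$ by $p(D)$. Then $X'=X^*\setminus D\subseteq H$, and (\ref{sb}) holds. Jobs of $D$ complete by $(1+2\delta)T_2$, and all other completion times grow by a factor of at most $1+2\delta$. Together with $e(D)\le2\delta$, this gives (\ref{sa}).

Finally, $H\setminus X'=(U\setminus Q)\setminus X^*$, which is empty if $Q=U$. If $p(D)\ge\delta T_2$, then $T_2\le2v/\delta$. If $e(D)\ge\delta$, every job of $U\setminus Q$ has $e_j/p_j\ge\delta/p(D)$, and so
\[
p(H\setminus X')\le e(J\setminus X^*)\,p(D)/\delta\le2mv/\delta.
\]
This proves (\ref{sc}).
\end{proof}

Next we simplify the costs. Let $b'_j\in\{0,\ldots,N\}$ be the least index with $t_{b'_j}\ge C'_j$. Since $t_{b'_j-3}\le C'_j/(1+2\delta)$, inequality (\ref{sa}) gives $\sum_jf_j^\ell(t_{b'_j-3})\le1+2\delta$. Hence the set $J_0$ of jobs with $\sum_\ell f_j^\ell(t_{b'_j-3})>\delta$ has at most $2m/\delta$ elements.

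A \emph{guess} consists of a pair $(H,v)$ from the family above, a set $J_0$ of at most $2m/\delta$ jobs, and an index $u_j\in\{0,\ldots,N\}$ for each $j\in J_0$. The \emph{right guess} is the one that comes from $\sigma'$, with $u_j=b'_j$ on $J_0$. For any guess we define:
\begin{itemize}
\item for $j\notin J_0$, the index $u_j$ as the largest $k\in\{0,\ldots,N\}$ with $\sum_\ell f_j^\ell(t_{k-3})\le\delta$;
\item $F_j^\ell(k)=0$ if $j\in J_0$ or $k<0$, and otherwise $F_j^\ell(k)$ as $f_j^\ell(t_{\min\{k,u_j\}-3})$ rounded down to a multiple of $\delta/n$;
\item the remaining budgets $K_\ell=1+2\delta-\sum_{j\in J_0}f_j^\ell(t_{u_j-3})$.
\end{itemize}
A guess is dropped if some $u_j$ does not exist or some $K_\ell$ is negative. Each $F_j^\ell$ is nondecreasing, and $\sum_\ell F_j^\ell(k)\le\delta$ for all $k$. For every guess and all indices $0\le b_j\le u_j$,
\begin{equation}\label{back}
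\sum_jf_j^\ell(t_{b_j-3})\le1+3\delta-K_\ell+\sum_jF_j^\ell(b_j).
\end{equation}
The right guess is not dropped, and it satisfies
\begin{equation}\label{right}
b'_j\le u_j\quad(j\in J),\qquad\sum_jF_j^\ell(b'_j)\le K_\ell\quad(\ell=1,\ldots,m).
\end{equation}

We also need an order in which a dynamic program can examine the jobs. Put $\rho_j=\max\{r_j,p_j/\theta\}$ and number the jobs so that $\rho_1\le\cdots\le\rho_n$. Let $R=\{r_1,\ldots,r_n,\rho_1,\ldots,\rho_n\}$. Let $\mathcal Z$ be the family of all sets $\{1,\ldots,i\}\cup A$ with $0\le i\le n$, $A\subseteq J$ and $|A|\le1+1/\theta$. The starting times in $\sigma'$ are denoted by $S'_j$.

\begin{lemma}\label{list}
There are a list of all jobs, numbers $g_j\in R$ and integers $a_j\ge0$ with the following properties. Every prefix of the list belongs to $\mathcal Z$. Both $g_j$ and $a_j$ are nondecreasing along the list. Moreover $r_j\le g_j\le\min\{S'_j,t_{a_j}\}$ and $a_j\le b'_j$, with $a_j=b'_j$ whenever $p_j>\theta g_j$.
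\end{lemma}

\begin{proof}
Let $y_j=\min\{\rho_j,S'_j\}$ and list the jobs in lexicographic order of $(y_j,j)$. Let $g_j$ be the largest element of $R$ not exceeding $y_j$. Let $a_j$ be the minimum of $b'_i$ over $j$ and the jobs $i$ after it in the list. Monotonicity, $r_j\le g_j\le S'_j$ and $a_j\le b'_j$ are immediate. Every job $i$ in this minimum has $t_{b'_i}\ge S'_i\ge y_i\ge y_j$, so $g_j\le t_{a_j}$. If $p_j>\theta g_j$, then $g_j<\rho_j$ and hence $y_j=S'_j$. All later jobs of the list then follow $j$ in $\sigma'$, so $a_j=b'_j$.

Consider the prefix that ends with $j$. It contains all jobs $i$ with $(\rho_i,i)\le(y_j,j)$, and these form an initial segment of $1,\ldots,n$. Any other job $i$ of the prefix has $y_i<\rho_i$, and therefore
\[
S'_i=y_i\le y_j\le\rho_i=p_i/\theta.
\]
Such jobs start by time $y_j$ and have length at least $\theta y_j$. There are at most $1+1/\theta$ of them.
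\end{proof}

We can now define the object that the dynamic program computes. For $\omega=-M,\ldots,N$, the \emph{window} $\omega$ consists of the indices $\omega,\ldots,\omega+M-1$. The part of the cost $F_j^\ell(k)$ that accrues in this window is
\[
F_j^{\ell,\omega}(k)=F_j^\ell([k]_\omega)-F_j^\ell(\omega)\ge0,\qquad\text{where }[k]_\omega=\min\{\max\{k,\omega\},\omega+M\}.
\]
The windows fall into $M$ \emph{classes} according to $\omega$ modulo $M$. The windows of one class are disjoint and cover $0,\ldots,N$, and the first of them has $\omega<0$. Telescoping within each class gives
\begin{equation}\label{tele}
\sum_\omega F_j^{\ell,\omega}(k)=M\,F_j^\ell(k)\qquad(0\le k\le N).
\end{equation}

Fix a guess. A \emph{plan} consists of a list of all jobs, a set $X\subseteq J$, and for each job $j$ a number $g_j$, an integer \emph{level} $a_j\ge0$ and an integer \emph{proposal} $k_j^\omega$ for every window. The \emph{head} of $j$ is $h_j=g_j$ if $j\in X$, and $h_j=\max\{g_j,T_2\}$ otherwise. Job $j$ is \emph{large} if $p_j>\theta g_j$, and \emph{small} otherwise. We require:
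\begin{description}
\item[(P1)] $g_j$ and $a_j$ are nondecreasing along the list, and $r_j\le g_j\le t_{a_j}$.
\item[(P2)] The jobs of $X$, with their heads, can all be completed by $T_1$.
\item[(P3)] $a_j\le k_j^\omega\le u_j$ and $h_j\le t_{k_j^\omega}$. If $j$ is large and $\omega\le a_j$, then $k_j^\omega=a_j$.
\item[(P4)] For every window $\omega$, every index $b$ of it and every $\tau\in\{0,t_\omega,t_{\omega+1},\ldots,t_b\}$,
\[
p(\{j:h_j\ge\tau,\ k_j^\omega\le b\})\le t_b-\tau+2t_\omega.
\]
\item[(P5)] $\sum_\omega\sum_jF_j^{\ell,\omega}(k_j^\omega)\le MK_\ell$ for all $\ell$.
\end{description}
Taking $\tau=0$ and $b=\omega+M-1$ in (P4) and using (\ref{geo}), we obtain
\begin{equation}\label{fin}
p(\{j:k_j^\omega<\omega+M\})\le t_{\omega+M-1}+2t_\omega\le t_{\omega+M}.
\end{equation}

\subsection{Description of the scheme for $\Pi_1$}

For a given guess, call the window $\omega$
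\begin{itemize}
\item \emph{early} if $t_{\omega+M}\le\delta v/4$,
\item \emph{middle} if $t_\omega\ge2mv/\delta$ and $t_{\omega+M}<T_2$,
\item \emph{late} if $t_\omega>T_2$,
\item \emph{special} otherwise.
\end{itemize}
These types are disjoint because $v\le T_1$. A special window satisfies either $t_\omega\le T_2\le t_{\omega+M}$, or $t_\omega<2mv/\delta$ and $t_{\omega+M}>\delta v/4$. So there are at most $2M+2+\log_{1+\delta}(8m/\delta^2)$ special windows.

A window that is not special need not know which jobs of lower level belong to $X$. Whatever the early windows choose fits into the spare room $v$. For a middle window, $H$ is a close enough substitute for $X$. For a late window, $X$ no longer matters.

\medskip\noindent\textbf{Procedure \emph{Plan}.} This dynamic program builds the list from left to right. A state contains the set $Z\in\mathcal Z$ of jobs listed so far, the last value $g$, the current level $a$, and $m$ \emph{cost counters}. A window $\omega$ is \emph{open} if it is special or $a-M<\omega\le a$. For each open window the state also contains a \emph{load counter} for every pair $(\tau,b)$ in (P4).

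To \emph{record} a proposal $k$ for a job $j$ with head $h$ in window $\omega$, we do two things. We add $F_j^{\ell,\omega}(k)$ to the $\ell$-th cost counter, for all $\ell$. We also add $p_j$, rounded down to a multiple of $t_\omega/n$, to each load counter $(\tau,b)$ of $\omega$ with $\tau\le h$ and $b\ge k$. A proposal $k\ge\omega+M$ affects no load counter, so it can be recorded even if $\omega$ is not open. A state is discarded if its $\ell$-th cost counter exceeds $MK_\ell$ for some $\ell$, or if a load counter exceeds $t_b-\tau+t_\omega$.

We start with $Z=\emptyset$, $g=a=0$, all counters zero, and a \emph{clock} $C=v$. Two moves are allowed.

\begin{description}
\item[Append.] Choose $j\notin Z$ with $Z\cup\{j\}\in\mathcal Z$, and $g_j\in R$ with $\max\{g,r_j\}\le g_j\le t_a$. Add $j$ to $Z$, and set $g=g_j$ and $a_j=a$.
\begin{enumerate}
\item[(a)] Decide whether $j\in X$, which is allowed only if $j\in H$. If $j\in X$, replace $C$ by $\max\{C,g_j\}+p_j$.
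\item[(b)] In each open window, choose and record a proposal satisfying (P3).
\item[(c)] In each non-special window $\omega\le a-M$, record $k_j^\omega=k_j^a$.
\item[(d)] If $j\notin X$, record $k_j^\omega=u_j$ in each middle window $\omega>a$.
\end{enumerate}
\item[Raise.] If $a<N$, increase $a$ by one. Delete the counters of window $a-M$ unless it is special. If window $\omega=a$ is not special, create its counters with value zero, and run through the jobs of $Z$, or of $Z\cap H$ if $\omega$ is middle. For each of them choose a \emph{tentative} proposal $k$ with $\min\{\omega,u_j\}\le k\le u_j$, and record it in $\omega$ with head $0$.
\end{description}
The proposals in (c) and (d) are at least $\omega+M$. In (c) this holds because $k_j^a\ge a$. In (d) it holds because (b) ensures $t_{u_j}\ge h_j\ge T_2$.

A Raise is carried out one job at a time, through intermediate states that also store the number of the current job. The state graph is acyclic. The clock does not restrict the moves and its update is monotone, so for each state we keep only the least clock value and one path attaining it. The procedure \emph{succeeds} if it reaches a non-intermediate state with $Z=J$, $a=N$ and $C\le T_1$.

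On success, we extract a plan from the stored path. Let $E$ be the set of jobs outside $X$ that have a tentative proposal $k<\omega+M$ in some early window $\omega$. We use $X\cup E$ as the set of the plan. All proposals made by Append are kept. For every other pair $(j,\omega)$ we take the tentative proposal, except that we take $u_j$ if $\omega$ is early and $j\notin X\cup E$.

\medskip\noindent\textbf{Procedure \emph{Merge}.} Let a plan be given. For a class $s$ and a job $j$, let $\omega$ be the first window of the class with $k_j^\omega<\omega+M$, and put
\[
b_j^s=\max\{k_j^\omega,\omega\}.
\]
Such a window exists because all proposals are at most $N$. Call $(\tau,b)$ a \emph{test pair} if $0\le b\le N$ and $\tau\in\{0,t_{b-M},t_{b-M+1},\ldots,t_b\}$.

For each small job define a vector $z_{j,s}$ with one coordinate for each criterion and one for each test pair. Its entry for criterion $\ell$ is $F_j^\ell(b_j^s)$. Its entry for $(\tau,b)$ is $p_j/t_b$ if $h_j\ge\tau$ and $b_j^s\le b$, and $0$ otherwise. Apply Lemma~\ref{round} to the small jobs with $\gamma=2\delta$. Return $b_j=b_j^{s(j)}$ for the small jobs and $b_j=a_j$ for the large ones.

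\bigskip\noindent\textbf{Algorithm $SUM(I,T_1,T_2,\varepsilon)$}
\begin{description}
\item[\textsc{Input:}] An instance $I$ of $\Pi_1$ with all budgets equal to $1$, and an accuracy $\varepsilon$.
\item[\textsc{Output:}] A feasible schedule that $\varepsilon$-meets the budgets, or failure.
\end{description}
\begin{enumerate}
\item Run \emph{Plan} for every guess. If it never succeeds, fail. Otherwise keep one successful guess and its plan, and denote the set of this plan by $X$.
\item Run \emph{Merge} to obtain the indices $b_j$.
\item Run Schrage's algorithm separately on $X$ and on $J\setminus X$, with heads $h_j$ and due dates $t_{b_j}$. Return the union of the two schedules.
\end{enumerate}

\subsection{Proof of the scheme for $\Pi_1$}

\begin{lemma}\label{dp}
Procedure \emph{Plan} runs in time $|I|^{\mathrm{poly}(m,1/\varepsilon)}$. Whenever it succeeds, it returns a plan. If the budgets can be met, it succeeds for the right guess.
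\end{lemma}

\begin{proof}
See Appendix~2.
\end{proof}

The due dates of a single class may overload the machine by a constant factor near the beginning of each of its windows. However, a given time is near such a beginning for only a few classes. This is the idea of the next lemma.

\begin{lemma}\label{merge}
For every plan, \emph{Merge} returns indices with $a_j\le b_j\le u_j$ and $h_j\le t_{b_j}$ such that
\begin{gather}
\sum_jF_j^\ell(b_j)\le K_\ell+4\delta\qquad(\ell=1,\ldots,m),\label{mcost}\\
y+p(\{j:h_j\ge y,\ b_j\le b\})\le(1+6\delta)\,t_b\qquad(0\le b\le N,\ 0\le y\le t_b).\label{mload}
\end{gather}
\end{lemma}

\begin{proof}
Let $b_j^s$ be taken from window $\omega$. Either $\omega$ is the first window of its class and is negative, or $\omega\le k_j^{\omega-M}\le u_j$. Hence $k_j^\omega\le b_j^s\le u_j$, and (P3) gives $a_j\le b_j^s$ and $h_j\le t_{b_j^s}$. For a large job, (P3) shows that $\omega$ is the window of the class containing $a_j$. So $b_j^s=a_j$ for all $s$.

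The sum of $F_j^{\ell,\omega'}(k_j^{\omega'})$ over the windows $\omega'\le\omega$ of the class telescopes to $F_j^\ell(b_j^s)$. The terms of the later windows are nonnegative. By (P5),
\begin{equation}\label{avcost}
\frac1M\sum_s\sum_jF_j^\ell(b_j^s)\le K_\ell.
\end{equation}

Fix a test pair $(\tau,b)$ and put $L^s=p(\{j:h_j\ge\tau,\ b_j^s\le b\})$. Now let $\omega$ be the window of class $s$ that contains $b$. A job counted in $L^s$ takes its index from $\omega$ or from an earlier window of the class. The jobs of the first kind have total length at most $t_b-\tau+3t_\omega$. This follows from (P4), applied with $0$ in place of $\tau$ if $\tau<t_\omega$. By (\ref{fin}) and (\ref{geo}), the jobs of the second kind have total length at most $\sum_{i\ge0}t_{\omega-iM}\le2t_\omega$. Thus $L^s\le t_b-\tau+5t_\omega$. As $s$ runs through the classes, $\omega$ runs through $b-M+1,\ldots,b$, and therefore
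\begin{equation}\label{avload}
\frac1M\sum_sL^s\le t_b-\tau+\frac{5(1+\delta)}{M\delta}\,t_b\le t_b-\tau+\delta t_b.
\end{equation}

A small job has $p_j\le\theta g_j\le\theta t_{b_j^s}$, and each $b$ occurs in $M+2$ test pairs. So the entries of $z_{j,s}$ sum to at most
\[
\delta+(M+2)\,\theta\,\frac{1+\delta}{\delta}\le2\delta.
\]
Lemma~\ref{round} thus applies and loses at most $4\delta$ in each coordinate. The large jobs contribute the same amounts in all classes. Hence (\ref{avcost}) gives (\ref{mcost}), and (\ref{avload}) gives
\[
p(\{j:h_j\ge\tau,\ b_j\le b\})\le t_b-\tau+5\delta t_b
\]
for every test pair. For $y\in[0,t_b]$, take the largest $\tau\le y$ such that $(\tau,b)$ is a test pair. Then $y-\tau\le\delta t_b$, and (\ref{mload}) follows.
\end{proof}

\begin{theorem}\label{main}
Algorithm SUM is a budget scheme for $\Pi_1$. Consequently, Scenario~1 has a PTAS for $\sum w_jC_j$ and for every other moderate criterion.
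\end{theorem}

\begin{proof}
The number of guesses is $|I|^{\mathrm{poly}(m,1/\varepsilon)}$. By Lemmas~\ref{round} and~\ref{dp}, the running time is as required, and the algorithm fails only if the budgets cannot be met.

Suppose that it returns a schedule. We have $h_j\ge r_j$ for all jobs and $h_j\ge T_2$ outside $X$. Schrage's algorithm minimizes the makespan, so by (P2) it completes $X$ by $T_1$. The schedule is therefore feasible.

Apply Lemma~\ref{schrage} to an arbitrary job $c$. Since $y\le h_c\le t_{b_c}$, inequality (\ref{mload}) gives $y+p(\Lambda)\le(1+6\delta)t_{b_c}$. Suppose that there is an interference job $i$. It lies on the same side of the interval as $c$, so $h_i<h_c$ implies $g_i<g_c$. By (P1),
\[
a_i\le a_c\le b_c<b_i.
\]
A large job has $b_i=a_i$, so $i$ is small and $p_i\le\theta g_i\le\delta t_{b_c}$. In either case,
\[
C_c\le(1+7\delta)\,t_{b_c}\le e^{10\delta}\,t_{b_c-3}\le(1+\varepsilon)\,t_{b_c-3}.
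\]
Now (\ref{back}) and (\ref{mcost}) give $\sum_jf_j^\ell(C_j/(1+\varepsilon))\le1+7\delta\le1+\varepsilon$ for all $\ell$. The second assertion follows from Proposition~\ref{opt}.
\end{proof}

\section{Scheme for the second scenario: $1|r_j,C_{\max}\le d|\sum f_j$}

Since infinite costs are allowed, a deadline is a special case of a non-availability interval.

\begin{theorem}\label{deadline}
Problem $\Pi_2$ has a budget scheme, and Scenario~2 has a PTAS for every moderate criterion.
\end{theorem}

\begin{proof}
Set $T_1=d$ and $T_2=2d$, redefine $f_j^1(t)=\infty$ for $t>d$, and apply Theorem~\ref{main}. A schedule with makespan at most $d$ is feasible for the new instance and keeps its costs. Conversely, a job processed after $T_2$ has $C_j/(1+\varepsilon)>d$, which is incompatible with (\ref{meet}). So every returned schedule respects the deadline. Proposition~\ref{opt} gives the PTAS.
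\end{proof}

This also covers the \emph{no-idle} model~\cite{Chretienne}, in which the machine may start at any time but must then work without interruption.

\begin{proposition}
With release times, the no-idle problem has a PTAS for every moderate criterion.
\end{proposition}

\begin{proof}
Some optimal schedule starts at an integer $x\le\max_jr_j$. For fixed $\eta>0$, some $x'$ among $0$ and polynomially many numbers $\lfloor(1+\eta)^k\rfloor$ satisfies $x\le x'\le(1+\eta)x$. Starting at $x'$ instead loses a factor of at most $(1+\eta)^\kappa$. For each candidate $x'$, replace $r_j$ by $\max\{r_j,x'\}$ and impose the deadline $x'+P$. The feasible schedules are then exactly the no-idle schedules that start at $x'$, and Theorem~\ref{deadline} applies.
\end{proof}

\section{Scheme for the third scenario: $1|r_j|\sum f_j,C_{\max}$}

Because the deadline is respected exactly, we obtain an approximate Pareto frontier that is one-exact in the sense of Herzel et al.~\cite{Herzel}. The argument follows theirs.

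\begin{theorem}
Let $m$ and $\varepsilon$ be fixed, and let $\Gamma_1,\ldots,\Gamma_m$ be moderate. In Scenario~3 one can compute in polynomial time a set of schedules which contains, for every schedule $\sigma^*$, a schedule $\sigma$ with
\[
C_{\max}(\sigma)\le C_{\max}(\sigma^*),\qquad\Gamma_\ell(\sigma)\le(1+\varepsilon)\Gamma_\ell(\sigma^*)\quad(\ell=1,\ldots,m).
\]
\end{theorem}

\begin{proof}
Take $\eta$, $\mathcal B$ and the encoding of bounds from the proof of Proposition~\ref{opt}. For each vector in $\mathcal B^m$, run the scheme of Theorem~\ref{deadline} with accuracy $\eta$ and deadline $T$. If it succeeds, find by bisection an integer $d$ such that it succeeds for $d$ and fails for $d-1$, where the deadline $0$ counts as a failure. Store the schedule obtained for $d$.

Consider a vector with $\Gamma_\ell(\sigma^*)\le B_\ell\le(1+\eta)\Gamma_\ell(\sigma^*)$ for all $\ell$. For this vector the scheme succeeds for every deadline that is at least $C_{\max}(\sigma^*)$. Hence $d\le C_{\max}(\sigma^*)$, and the stored schedule has the required properties.
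\end{proof}

In particular, there is a PTAS for minimizing $\sum w_jC_j$ among the schedules of minimum makespan.

\section{Scheme for the fourth scenario: $1,ONA|r_j|\sum f_j$}

We adapt the reduction used in~\cite{KK}, which fixes the job that runs across the interval.

\begin{theorem}
Problem $\Pi_4$ has a budget scheme, and Scenario~4 has a PTAS for every moderate criterion.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. Let $\sigma^*$ be feasible and meet the budgets. We cover two cases and return any schedule found.

\emph{Case 1: no job runs during $]T_1,T_2[$ in $\sigma^*$.} Then Theorem~\ref{main} applies directly.

\emph{Case 2: some job $s$ has $S^*_s\le T_1$ and $C^*_s\ge T_2$.} Let $\eta=1/\lceil3/\varepsilon\rceil$. We try every job $s$ and every starting time
\[
x=T_1-i\eta p_s,\qquad i=0,\ldots,1/\eta,
\]
with $x\ge r_s$ and $x+p_s\ge T_2$. For each choice, form the instance of $\Pi_1$ with jobs $J\setminus\{s\}$, interval $]x,x+p_s[$ and costs $t\mapsto f_j^\ell(t/(1+\eta))$. Add the constant $f_s^\ell((x+p_s)/(1+\eta))$ to the $\ell$-th cost function of one of these jobs. All times are integers when measured in units of $\eta$. Apply Theorem~\ref{main} with accuracy $\eta$ and insert $s$ at $x$. Any schedule obtained in this way is feasible for $\Pi_4$. It $\varepsilon$-meets the budgets because $(1+\eta)^2\le1+\varepsilon$.

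Since $0\le T_1-S^*_s<p_s$, some candidate satisfies $0\le x-S^*_s\le\eta p_s$. Delay $s$ and its successors in $\sigma^*$ by $x-S^*_s$. Their completion times were at least $p_s$, so they grow by a factor of at most $1+\eta$. The budgets of the corresponding instance of $\Pi_1$ can thus be met, and a schedule is found. Proposition~\ref{opt} gives the PTAS.
\end{proof}

\section{Limits of the guarantee}

Problem $1|r_j|\sum C_j$ is strongly NP-hard~\cite{LRB}, so none of the four scenarios has an FPTAS for $\sum C_j$ unless $\mathrm P=\mathrm{NP}$. Routine reductions also show that the form of Theorem~\ref{main} is necessary.

\begin{proposition}
Let $\lambda\ge1$ be a fixed integer, let $m=1$, and suppose that the budget $B$ can be met. It is NP-hard to find a feasible schedule
\begin{enumerate}
\item[(a)] for $\Pi_1$ with $\sum_jf_j(C_j)\le\lambda B$;
\item[(b)] for $\Pi_1$ with $\sum_jf_j(C_j/\lambda)\le B$;
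\item[(c)] for two machine non-availability intervals with $\sum_jf_j(C_j/\lambda)\le\lambda B$, even if $f_j(t)=t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the numbers of a \textsc{Partition} instance as processing times, with $P=2A$ and all $r_j=0$.

For (a), use the interval $]A,A+1[$, the budget $1$, and costs equal to $0$ up to time $2A+1$ and to $\infty$ afterwards. For (b), use the interval $]A,\lambda A+1[$, the budget $A$, and costs equal to $0$ up to time $A$ and to $p_j$ afterwards. For (c), use $B=n(2A+1)$ and the intervals $]A,A+1[$ and $]2A+1,\lambda^2B+1[$.

In each case a partition gives a schedule that meets the budget. Conversely, any schedule as in the statement fills $[0,A]$ exactly.
\end{proof}

\section{Conclusions}

On a single machine with release times, one non-availability interval or a common deadline is no obstacle to approximation schemes. Every moderate criterion, including the total weighted completion time, has a PTAS in each of the four scenarios. Arbitrary nondecreasing costs can be handled when they are evaluated at $C_j/(1+\varepsilon)$. For criteria that are not moderate, such as total tardiness or total flow time, we obtain only this relaxed guarantee.

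The exponent of the running time is a polynomial in $1/\varepsilon$ of high degree, so the algorithms are of theoretical interest. We do not know whether, for a single criterion, the exponent can be made independent of $\varepsilon$.

\section*{Appendix 1: Proof of Lemma \ref{round}}

\begin{proof}
Start with $x_{j,s}=1/M$ and maintain $x\ge0$ and $\sum_sx_{j,s}=1$. Call a variable \emph{floating} if it lies strictly between $0$ and $1$, and suppose that there are $\varphi>0$ such variables. Call a coordinate \emph{active} if the entries of the floating $z_{j,s}$ in it sum to more than $2\gamma$. Fewer than $\varphi/2$ coordinates are active, and at most $\varphi/2$ jobs have a floating variable.

Fix the variables that are not floating. Constrain the others by $x\ge0$, by the equations of their jobs, and by the requirement that every active coordinate of $\sum x_{j,s}z_{j,s}$ has its initial value. An active coordinate was active in all earlier rounds, so the current point satisfies these constraints. They define a polytope with fewer than $\varphi$ equations, and each of its vertices therefore has a zero component. Move to a vertex by linear programming and repeat. The right-hand sides come from the initial data and the fixed $0$--$1$ variables, so all numbers keep polynomial length.

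After at most $nM$ rounds $x$ is integral and defines the indices $s(j)$. A coordinate keeps its initial value until it ceases to be active, and afterwards it can increase by at most $2\gamma$.
\end{proof}

\section*{Appendix 2: Proof of Lemma \ref{dp}}

\begin{proof}
\emph{Running time.} We have $|\mathcal Z|\le(n+1)^{2+1/\theta}$, $|R|\le2n$ and $N=O(\delta^{-1}\log(2T))$. At any moment the number $W$ of open windows is $O(M+\delta^{-1}\log m)$. Each of them has at most $M(M+1)$ load counters. A load counter takes $O(ne^{6/\delta})$ values, because $t_b/t_\omega\le(1+\delta)^M\le e^{6/\delta}$. A cost counter takes $O(Mn/\delta)$ values. A state has at most $4n^2(N+1)^W+1$ successors. This gives the stated bound.

\medskip\emph{The output is a plan.} Here $X$ denotes the set chosen along the stored path, so the set of the output is $X\cup E$. If $\omega$ is special or $\omega\le a_j$, Append made a proposal for $(j,\omega)$. Otherwise Raise made a tentative one, unless $\omega$ is middle and $j\notin H$. In that case $j\notin X$, and step (d) applied. So all proposals of the output are defined. Property (P1) holds by construction.

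Step (b) for the window $a_j$ ensures that $a_j\le u_j$ and $h_j\le t_{u_j}$. It follows that the proposals made by Append satisfy (P3), and so do the proposals $u_j$ introduced for early windows. Adding $E$ to $X$ only lowers heads, which preserves this.

Now consider a tentative proposal $k$ that is kept. Then $\omega>a_j$, so the condition on large jobs does not apply, and $k\ge\min\{\omega,u_j\}\ge a_j$. Moreover, either $j\in X\cup E$ or $\omega$ is late. In both cases
\begin{equation}\label{old}
h_j<t_\omega.
\end{equation}
Together with $h_j\le t_{u_j}$ this gives $h_j\le t_k$, and (P3) is proved.

A tentative proposal of an early window is replaced by $u_j$ only if both are at least $\omega+M$, so the replacement changes neither cost nor load. Every other proposal of the output was recorded, and recorded proposals that are not used only increased the counters. This proves (P5).

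By (\ref{old}), a tentative proposal that is kept counts in (P4) only for $\tau=0$, which is how it was recorded. Lowering the heads of $E$ cannot increase the left side of (P4). Rounding loses less than $t_\omega/n$ per job. Hence the left side of (P4) exceeds the last value of its counter by at most $t_\omega$, and (P4) holds.

We may now use (\ref{fin}), which depends only on (P4). It gives
\[
p(E)\le\sum_{\omega\text{ early}}t_{\omega+M}\le\frac{1+\delta}{\delta}\cdot\frac{\delta v}{4}\le\frac v2.
\]
By (\ref{old}), the heads of $E$ are at most $v/2$. So $E$ can be processed within $[v/2,v]$. The clock describes a schedule of $X$ that starts no earlier than $v$, respects the heads and ends by $T_1$. This proves (P2).

\medskip\emph{Success for the right guess.} It suffices to exhibit one admissible path whose final clock is at most $T_1$. We follow the list, the numbers $g_j$ and the levels of Lemma~\ref{list}, raise the level to $N$ at the end, and choose $X=X'\subseteq H$. Then $h_j\le S'_j$ for all jobs. In step (b) we always propose $b'_j$, which satisfies (P3) by Lemma~\ref{list} and (\ref{right}).

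Call a tentative proposal \emph{exceptional} if $\omega$ is middle and $j\in H\setminus X'$. We give it the value $\min\{\omega,u_j\}$, which has cost zero in $\omega$. Every other tentative proposal gets the value $\max\{b'_j,\min\{\omega,u_j\}\}$.

Apart from the exceptional proposals, exactly one proposal $k$ is recorded for each pair $(j,\omega)$, and it satisfies
\begin{equation}\label{same}
[k]_\omega=[b'_j]_\omega.
\end{equation}
For step (d) this holds because $t_{b'_j}>T_2>t_{\omega+M}$. In the other cases it is immediate. By (\ref{tele}) and (\ref{right}), the $\ell$-th cost counter ends at $M\sum_jF_j^\ell(b'_j)\le MK_\ell$.

Consider a load counter $(\tau,b)$ of window $\omega$. A job that contributes to it through a non-exceptional proposal has $\tau\le h_j\le S'_j$, and $b'_j\le b$ by (\ref{same}). It runs within $[\tau,t_b]$ in $\sigma'$, so these jobs contribute at most $t_b-\tau$. Exceptional proposals occur only in middle windows. There $T_2>t_\omega\ge2mv/\delta$, so (\ref{sc}) bounds their contribution by $p(H\setminus X')\le t_\omega$. Hence no state of the path is discarded.

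The final clock has one of two forms. It may equal $v+p(X')$, which is at most $T_1$ by (\ref{sb}). Otherwise it equals $g_j+p(A)$ for some $j\in X'$, where $A$ consists of $j$ and the jobs of $X'$ after it in the list. Each $i\in A$ has $S'_i\ge g_i\ge g_j$ and $C'_i\le T_1$. So $g_j+p(A)\le T_1$, and the procedure succeeds.
\end{proof}

\end{document}
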